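# Approximate Linear Programs with Few Basis Functions per Leg for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine approximation for network revenue management uses one basis function per flight leg, while the separable piecewise linear approximation uses one per seat. On a leg with $c$ seats, the latter can tighten the upper bound by an amount of order $\sqrt c$. We ask how many basis functions this improvement requires. For substitutable choice models, including independent demand, we show that adding $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ sines and cosines per leg to the affine basis brings the bound within $\varepsilon\bar f\sum_i\sqrt{c_i}$ of the piecewise linear bound, where $\bar f$ is the largest fare. This number does not depend on the capacities, the horizon, or the network. On a single-leg instance with large capacity, every time-independent basis needs $\Omega(1/\varepsilon)$ functions. The customary way to shrink the basis, aggregation of inventory levels, does much worse. If breakpoints are at least three seats apart, then under any choice model the bound is no tighter than that of the deterministic linear program with two seats removed from each leg.

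## 1. Introduction

In network revenue management (NRM), a seller decides over time which products to offer, and each sale consumes seats on one or more flight legs. The dynamic program for this problem is too large to solve. Following Adelman (2007), a standard remedy restricts the value function to the span of some basis functions. The resulting approximate linear program (ALP) gives an upper bound on total expected revenue.

Two bases dominate the literature. The affine approximation has one basis function per leg (Adelman 2007, Zhang and Adelman 2009). The separable piecewise linear approximation has one per seat (Farias and Van Roy 2007, Meissner and Strauss 2012). Under independent demand, the latter gives the same bound as the Lagrangian relaxation of Topaloglu (2009); see Kunnumkal and Talluri (2016a). Vossen and Zhang (2015) reduce both ALPs to smaller programs and interpret them probabilistically. The first tracks the mean of each leg's inventory, and the second tracks its whole distribution. On a leg with $c$ seats, the extra information can tighten the bound by order $\sqrt c$.

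This interpretation raises a question: how many statistics of a leg's inventory must an ALP track to obtain that improvement? We give three answers, all for time-varying demand.

First, we consider piecewise linear functions with fewer breakpoints, as proposed by Meissner and Strauss (2012). If breakpoints are at least three seats apart, the improvement over the deterministic linear program (DLP) is worth at most two seats per leg (Proposition 1). Under substitutable choice, $K$ pieces placed anywhere improve on the DLP by at most $4\bar f\sqrt K$ per leg (Proposition 2). An improvement of order $\sqrt c$ therefore takes order $c$ pieces.

Second, we show that a different basis removes this dependence on capacity. We add $K\le c$ sines and $K$ cosines of period $\lceil\sqrt{cK}\rceil$ to the affine basis. Under substitutable choice, the resulting bound exceeds the full piecewise linear bound by $O(\bar f\sqrt{c/K}\,(1+\ln K)^{3/2})$ per leg (Proposition 3). The basis uses no information on fares or demand. Under independent demand, the same argument gives a reduced program in which inventory is recorded only modulo a number $N$ between $\sqrt c$ and $c$ (Proposition 4).

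Third, we give a single-leg instance on which every time-independent basis of $K$ functions loses $\Omega(\sqrt c/K)$, for $K$ up to a constant multiple of $\sqrt c$ (Proposition 5). Thus the worst-case number of basis functions needed for accuracy $\varepsilon\bar f\sqrt c$ on a large leg is polynomial in $1/\varepsilon$. We do not determine the exponent, which lies between one and two.

The closest analytical work is Kunnumkal and Talluri (2016b). They show that the DLP bound is within a factor $1+1/\min_i c_i$ of the affine bound and within a factor two of the piecewise linear bound. Proposition 1 extends a limitation of the first kind to bases with as many as $c_i/3$ functions per leg. Adelman et al. (2025) generate basis functions for NRM adaptively and evaluate them numerically. Pakiman et al. (2021) use random Fourier features in ALPs for general Markov decision processes. Their error bounds, like those of de Farias and Van Roy (2003), rest on approximating the value function across the state space. Our periodic functions need not resemble the value function at most states. To our knowledge, no capacity-independent guarantee of the kind in Proposition 3 was previously available.

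Section 2 states the model, and Section 3 decomposes the network by leg. Sections 4 and 5 treat aggregated and periodic approximations. Section 6 proves the lower bound, and Section 7 concludes. The Appendix proves the main lemma.

## 2. Model Formulation and Preliminaries

Leg $i$ has integer capacity $c_i\ge1$. Product $j$ has fare $f_j\ge0$ and uses the nonempty set of legs with $a_{ij}=1$, where $a_{ij}\in\{0,1\}$. Let $\bar f=\max_j f_j>0$. In each period $t=1,\dots,T$, the seller chooses an offer set $\mathbf u\in\{0,1\}^J$ and at most one product is sold. Product $j$ is sold with probability $\lambda_{t,j}(\mathbf u)$, which is zero if $u_j=0$. The revenue and consumption rates are
$$R_t(\mathbf u)=\sum_j f_j\lambda_{t,j}(\mathbf u),\qquad Q_{t,i}(\mathbf u)=\sum_j a_{ij}\lambda_{t,j}(\mathbf u).$$
A product is *available* at inventory $\mathbf x$ if $x_i\ge1$ on all its legs. Let $\mathcal S$ be the set of pairs $(\mathbf x,\mathbf u)$ with integer $\mathbf 0\le\mathbf x\le\mathbf c$ in which only available products are offered.

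The choice model is *substitutable* if $\lambda_{t,j}(\mathbf u')\ge\lambda_{t,j}(\mathbf u)$ whenever $\mathbf u'\le\mathbf u$ and $u'_j=1$. Every random utility model is substitutable. So is the independent demand model, in which $\lambda_{t,j}(\mathbf u)=\lambda_{t,j}u_j$.

We write $\Delta v(x)=v(x)-v(x-1)$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1. Approximate Dynamic Programming

For each leg, let $F_i$ be a linear space of functions on $\{0,\dots,c_i\}$ that contains the constants. The ALP chooses $v_{t,i}\in F_i$, with $v_{T+1,i}=0$, to solve
$$Z(F)=\min\ \sum_i v_{1,i}(c_i)$$
$$\text{s.t.}\quad\sum_i\big[v_{t,i}(x_i)-v_{t+1,i}(x_i)+Q_{t,i}(\mathbf u)\Delta v_{t+1,i}(x_i)\big]\ge R_t(\mathbf u),\qquad\forall t,(\mathbf x,\mathbf u)\in\mathcal S.\tag{1}$$
The last term in brackets is zero when $x_i=0$. We write $Z^A$ for the bound when each $F_i$ consists of the affine functions, and $Z^S$ when it consists of all functions.

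Lower bounds on $Z(F)$ come from weak duality. Suppose that random pairs $(\mathbf X_t,\mathbf U_t)\in\mathcal S$ satisfy $\mathbf X_1=\mathbf c$ and the flow balance constraints
$$\mathsf E\,\phi(X_{t+1,i})=\mathsf E\big[\phi(X_{t,i})-Q_{t,i}(\mathbf U_t)\Delta\phi(X_{t,i})\big],\qquad\forall t<T,\ i,\ \phi\in F_i.\tag{2}$$
Taking expectations in (1) and summing over $t$ gives $Z(F)\ge\sum_t\mathsf E R_t(\mathbf U_t)$.

The DLP chooses a distribution $h_t$ over offer sets in each period:
$$Z^D(\mathbf c)=\max\Big\{\sum_{t,\mathbf u}h_{t,\mathbf u}R_t(\mathbf u):\ \sum_{t,\mathbf u}h_{t,\mathbf u}Q_{t,i}(\mathbf u)\le c_i\ \ \forall i\Big\}.$$
If each $F_i$ contains the affine functions, then $Z^S\le Z(F)\le Z^A\le Z^D(\mathbf c)$. For the last inequality, see Zhang and Adelman (2009).

**Example 1.** Take one leg and one product with fare 1, requested with probability $1/2$ in each of $2c$ periods. Then $Z^D=c$. On a single leg $Z^S$ is the optimal expected revenue, so
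$$Z^S=\mathsf E\min\{\mathrm{Bin}(2c,\tfrac12),c\}=c-(1+o(1))\sqrt{c/(4\pi)}.$$

## 3. General Framework

This section reduces the comparison of $Z(F)$ with $Z^S$ to a question about one leg. We begin with a known device, called sub-assortment sampling by Feng et al. (2024), and include its short proof.

**Lemma 1.** *Under substitutability, for each $t$ and $\mathbf u'\le\mathbf u$ there is a random offer set $\mathbf U\le\mathbf u'$ with $\mathsf E\lambda_{t,j}(\mathbf U)=\lambda_{t,j}(\mathbf u)u'_j$ for all $j$.*

*Proof.* We show by induction on the size of $\mathbf u'$ that every vector $\mathbf 0\le\mathbf y\le\boldsymbol\lambda_t(\mathbf u')$ is attainable. The case $\mathbf y=\boldsymbol\lambda_t(\mathbf u')$ is immediate. Otherwise, let $j^*$ minimize $y_j/\lambda_{t,j}(\mathbf u')$ over positive denominators, and let $\alpha<1$ be the minimum. Offer $\mathbf u'$ with probability $\alpha$. The remaining target $(\mathbf y-\alpha\boldsymbol\lambda_t(\mathbf u'))/(1-\alpha)$ lies between $\mathbf 0$ and $\boldsymbol\lambda_t(\mathbf u')$ and vanishes at $j^*$. By substitutability, the induction hypothesis applies after removing $j^*$. ∎

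A *single-leg problem* consists of a finite set of actions $\mathbf u$, with rates $Q_t(\mathbf u)\in[0,1]$ and real rewards $r_t(\mathbf u)$. Its inventory ranges over all of $\mathbb Z$. Define
$$H_t(p)=\max_{\mathbf u}\{r_t(\mathbf u)-pQ_t(\mathbf u)\},\qquad(\mathcal L_tw)(x)=w(x)+H_t(\Delta w(x)).$$
The value function is given by $\vartheta_{T+1}(x)=\bar f\min\{x,0\}$ and $\vartheta_t=\mathcal L_t\vartheta_{t+1}$. A *supersolution* is a sequence with $w_{T+1}\ge\vartheta_{T+1}$ and $w_t\ge\mathcal L_tw_{t+1}$ on $\mathbb Z$.

The Bellman operator $\mathcal L_t$ is monotone and convex in $w$. It commutes with translations of $x$ and with the addition of constants. Moreover,
$$\Delta(\mathcal L_tw)(x)=\Gamma_t\big(\Delta w(x),\Delta w(x-1)\big),\qquad\Gamma_t(p,p')=p+H_t(p)-H_t(p').\tag{3}$$
The function $\Gamma_t$ is nondecreasing in both arguments, and $\Gamma_t(p,p)=p$. Hence $\mathcal L_t$ preserves concavity and the bounds $0\le\Delta w\le\bar f$, and it does not decrease the increments of a concave function. In particular, $\vartheta_t$ is concave, $0\le\Delta\vartheta_{t+1}\le\Delta\vartheta_t\le\bar f$, and $\Delta\vartheta_t(x)=\bar f$ for $x\le0$.

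The next lemma is a version of the Lagrangian decomposition in Vossen and Zhang (2015, Section 5.4). It allows negative inventory, so that the single-leg operators commute with translations.

**Lemma 2.** *Under substitutability, there are rewards $r_{t,i}(\mathbf u)$ for which the single-leg problems with rates $Q_{t,i}$ have the following properties.*

*(i) $\sum_i\vartheta_{1,i}(c_i)\le Z^S$.*

*(ii) If each leg has a supersolution $w_{t,i}$ whose restrictions to $\{0,\dots,c_i\}$ lie in $F_i$, then $Z(F)\le\sum_iw_{1,i}(c_i)$.*

*Proof.* Let $v$ attain $Z^S$. Replacing $v_{t,i}(x)$ by $\min_{x\le y\le c_i}v_{t,i}(y)$ leaves the objective unchanged. It also preserves (1), as one sees by applying the original constraint at the minimizers $\mathbf y\ge\mathbf x$. We may therefore assume that each $v_{t,i}$ is nondecreasing. For $x<0$, set $v_{t,i}(x)=v_{t,i}(0)+\bar fx$.

Constraint (1) can be written as
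$$\sum_i\big[v_{t,i}(x_i)-v_{t+1,i}(x_i)\big]\ge\sum_j\lambda_{t,j}(\mathbf u)\Big[f_j-\sum_ia_{ij}\Delta v_{t+1,i}(x_i)\Big].\tag{4}$$
We claim that (4) holds for every integer $\mathbf x\le\mathbf c$ and every $\mathbf u$. Unavailable products contribute nonpositive terms on the right. The other terms, and the left side, are the same at $\mathbf x$ and at its positive part $\mathbf x^+$. Apply Lemma 1 with $\mathbf u'$ the available part of $\mathbf u$, and average the constraints at $\mathbf x^+$. This proves the claim.

Now let
$$r_{t,i}(\mathbf u)=\min_{x\le c_i}\big\{v_{t,i}(x)-v_{t+1,i}(x)+Q_{t,i}(\mathbf u)\Delta v_{t+1,i}(x)\big\}.$$
The minimum exists because the expression is constant for $x\le0$. The claim gives $\sum_ir_{t,i}(\mathbf u)\ge R_t(\mathbf u)$. By definition, $v_{t,i}\ge\mathcal L_{t,i}v_{t+1,i}$ on $x\le c_i$, so backward induction gives $\vartheta_{t,i}\le v_{t,i}$ there. This proves (i).

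For (ii), add the supersolution inequalities over the legs to obtain (1). Since $w_{T+1,i}\ge0$ on nonnegative inventories, it can be replaced by zero. ∎

## 4. Aggregated Piecewise Linear Approximations

In this section, leg $i$ has integer breakpoints $0=k_0<k_1<\dots<k_{K_i}=c_i$. The space $F_i$ is spanned by the constants and the functions $(x-k)^+$ for breakpoints $k$. If a leg sells at the same rate $q_t$ in all positive states, (2) becomes
$$\mathsf E(X_{t+1}-k)^+=\mathsf E(X_t-k)^+-q_t\,\mathsf P(X_t>k)\qquad\text{for all breakpoints }k.\tag{5}$$
We construct solutions of (5) that spread out much less than the true inventory does.

### 4.1. Breakpoints at Least Three Seats Apart

**Lemma 3.** *Suppose adjacent breakpoints differ by at least three, $q_t\in[0,1]$, and $\sum_tq_t\le c-2$. Then (5) has a solution with $X_1=c$ and $X_t\in\{1,\dots,c\}$ for all $t$.*

*Proof.* Let $\eta(g)=\min\{1,g/2\}$. For each breakpoint $k$, define
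$$G_{1,k}=c-k,\qquad G_{t+1,k}=G_{t,k}-q_t\eta(G_{t,k}).$$
We seek $X_t$ with $\mathsf E(X_t-k)^+=G_{t,k}$ and $\mathsf P(X_t>k)=\eta(G_{t,k})$.

Consider adjacent breakpoints $k$ and $k+s$, and put $g=G_{t,k}$ and $g'=G_{t,k+s}$. It suffices to show
$$\eta(g)+(s-1)\eta(g')\le g-g'\le s\,\eta(g).\tag{6}$$
Indeed, we can then set $\mathsf P(X_t\ge k+1)=\eta(g)$, and set $\mathsf P(X_t\ge x)=(g-g'-\eta(g))/(s-1)$ for $k+2\le x\le k+s$. By (6), these values are nonincreasing in $x$, and they have the required sums. Also $G_{t,0}=c-\sum_{t'<t}q_{t'}\ge2$, so $\mathsf P(X_t\ge1)=1$. At $t=1$ the mean is $c$, so $X_1=c$.

The update map is nondecreasing and 1-Lipschitz. Hence $0\le g-g'\le\min\{s,g\}\le s\eta(g)$, which is the right inequality in (6).

The left inequality is immediate if $g'=0$. Otherwise, define
$$\ell(g)=g\ \ (g\ge2),\qquad\ell(g)=2+2\ln(g/2)\ \ (0<g\le2).$$
The decrement $\ell(g)-\ell(g-q_t\eta(g))$ is constant on $(0,2]$. It is nonincreasing on $[2,\infty)$ because $\ell$ is concave. Therefore $\ell(g)-\ell(g')$ does not decrease over time. It is at least $s$ initially, since $\ell'\ge1$.

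As $g-\eta(g)$ is increasing, we need only check the case $\ell(g)=\ell(g')+s$. If $g'\ge2$, equality holds. If $g'=2e^{-d/2}$ with $d>0$, then
$$g-g'-\eta(g)-(s-1)\eta(g')=\begin{cases}1+s-d-(s+1)e^{-d/2},&d\le s,\\ e^{(s-d)/2}\big(1-(s+1)e^{-s/2}\big),&d\ge s.\end{cases}$$
For $s\ge3$ we have $(s+1)e^{-s/2}<1$, so the second expression is positive. The first is concave in $d$, zero at $d=0$, and positive at $d=s$. ∎

Now take an optimal DLP solution $h$ for the capacities $c_i-2$, and let $q_{t,i}=\sum_{\mathbf u}h_{t,\mathbf u}Q_{t,i}(\mathbf u)$. Construct each $X_{t,i}$ by Lemma 3, and draw $\mathbf U_t$ from $h_t$ independently of the inventories. All products are always available, and (2) holds. Weak duality gives the first inequality below. The second follows by mixing a DLP solution with the empty offer set.

**Proposition 1.** *Under any choice model, if adjacent breakpoints differ by at least three on every leg, then*
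$$Z(F)\ge Z^D(\mathbf c-2\cdot\mathbf 1)\ge\Big(1-\frac2{\min_ic_i}\Big)Z^D(\mathbf c).$$

### 4.2. Arbitrary Breakpoints

**Lemma 4.** *For any $K$ pieces and any rates $q_t\in[0,1]$, (5) has a solution on the integers $x\le c$ with $X_1=c$, $\mathsf EX_t=c-\sum_{s<t}q_s$, and $\operatorname{Var}X_t\le4K+1/4$. The law of $X_t$ depends only on the earlier rates.*

*Proof.* Partition the integers $x\le c$ into the cells $(-\infty,0]$ and $(k_{l-1},k_l]$, $l=1,\dots,K$. Obtain $X'_t$ by subtracting an independent Bernoulli$(q_t)$ variable from $X_t$. Obtain the law of $X_{t+1}$ by replacing the conditional law of $X'_t$ in each cell by the law on at most two adjacent integers with the same mean. The functions $x$ and $(x-k)^+$ are affine on each cell, which gives (5) and the mean.

Let $l(x)\in\{0,\dots,K\}$ be the cell index, and put $B_t=\operatorname{Var}\mathsf E[X_t\mid l(X_t)]$. Then $B_1=0$, $\operatorname{Var}X_t\le B_t+1/4$, and
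$$B_{t+1}=\operatorname{Var}\mathsf E[X'_t\mid l(X'_t)]\le\operatorname{Var}\mathsf E[X'_t\mid l(X_t),l(X'_t)]\le B_t+4\,\mathsf P\big(l(X'_t)\ne l(X_t)\big).$$
For the last step, decompose the variance by conditioning on $l(X_t)$. The conditional means have variance $B_t$. If a cell with lower breakpoint $k$ is left with conditional probability $\alpha>0$, then $X'_t\in\{k,k+1,k+2\}$ given that cell. Its conditional variance term is therefore at most $4\alpha$.

The expected cell index falls by exactly $\mathsf P(l(X'_t)\ne l(X_t))$ in period $t$. These probabilities thus sum to at most $K$, and $B_t\le4K$. ∎

Assume substitutability. Let $h$ be optimal for $Z^D(\mathbf c)$, with sale probabilities $d_{t,j}$ and leg rates $q_{t,i}=\sum_ja_{ij}d_{t,j}$. We construct the inventory laws forward in time.

In period $t$, take the $X_{t,i}$ independent and use $\mathbf X_t^+$ as the state. Draw an offer set from $h_t$, and use Lemma 1 to remove unavailable products. In every positive state, leg $i$ then sells at rate
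$$q'_{t,i}=\sum_ja_{ij}d_{t,j}\prod_{i'\ne i:\,a_{i'j}=1}\mathsf P(X_{t,i'}\ge1)\le q_{t,i}.$$
Update each leg as in Lemma 4 with this rate. Then (2) holds, and the revenue lost relative to the DLP is at most $\bar f\sum_{t,i}q_{t,i}\mathsf P(X_{t,i}\le0)$.

Let $\sigma_i^2=4K_i+1/4$ and $\mu_{t,i}=\sum_{s\ge t}q_{s,i}\le\mathsf EX_{t,i}$. Cantelli's inequality gives
$$\sum_tq_{t,i}\mathsf P(X_{t,i}\le0)\le\sum_t\frac{q_{t,i}\,\sigma_i^2}{\sigma_i^2+\mu_{t,i}^2}\le\int_0^\infty\frac{\sigma_i^2\,d\mu}{\sigma_i^2+\mu^2}=\frac{\pi\sigma_i}2\le4\sqrt{K_i}.$$

**Proposition 2.** *Under substitutability, if leg $i$ has $K_i$ pieces, then $Z(F)\ge Z^D(\mathbf c)-4\bar f\sum_i\sqrt{K_i}$.*

With $K_i=c_i$, this recovers the familiar square-root bound on $Z^D-Z^S$. In Example 1, it shows that closing any fixed fraction of that gap requires $\Omega(c)$ pieces.

## 5. Periodic Approximations

We now consider functions that are linear plus periodic. The main step is to bound the cost of imposing this form on a single-leg problem.

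**Lemma 5.** *Consider any single-leg problem and integers $c\ge1$ and $\sqrt c\le N\le c$. There is a supersolution $w_t(x)=bx+g_t(x)$, with $b\in[0,\bar f]$ and each $g_t$ of period $N$, such that $0\le\Delta w_t\le\bar f$ and*
$$w_1(c)\le\vartheta_1(c)+C\bar f\,\frac cN\Big(1+\ln\frac N{\sqrt c}\Big)^{3/2}.$$

*Proof.* See the Appendix. ∎

### 5.1. Customer Choice Models

For integers $1\le K_i\le c_i$, let $N_i=\lceil\sqrt{c_iK_i}\rceil$ and define
$$F_i=\operatorname{span}\Big\{1,\ x,\ \cos\frac{2\pi kx}{N_i},\ \sin\frac{2\pi kx}{N_i}:\ k=1,\dots,K_i\Big\}.\tag{7}$$

Fix a leg and take $w$ from Lemma 5. We move $w$ into the space (7) by averaging its translates, a device familiar from the numerical analysis of Bellman equations (Krylov 2000). Let $n=\lfloor K/2\rfloor+1$. Let $Y$ be a random integer in $(-N/2,N/2]$ with probabilities proportional to the Jackson kernel (DeVore and Lorentz 1993),
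$$\chi(y)=\Big(\frac{\sin(n\pi y/N)}{\sin(\pi y/N)}\Big)^4,\qquad\chi(0)=n^4.$$
This is a trigonometric polynomial of period $N$ and degree $2(n-1)\le K$.

We have $\chi(y)\le\min\{n,N/(2|y|)\}^4$ throughout the range of $Y$, and $\chi(y)\ge(2n/\pi)^4$ for $|y|\le N/(2n)$. Since $n\le N$, it follows that $\sum_y\chi(y)\ge n^3N/C$ and $\sum_y|y|\chi(y)\le Cn^2N^2$. Hence $\mathsf E|Y|\le CN/K\le C\sqrt{c/K}$.

Define
$$\bar w_t(x)=\mathsf E\,w_t(x-Y)+\bar f\,\mathsf E|Y|.$$
The periodic part of $\bar w_t$ is, up to a constant, a circular convolution with a multiple of $\chi$. Thus $\bar w_t$ lies in (7). Convexity and translation invariance give $\bar w_t\ge\mathcal L_t\bar w_{t+1}$. Since $\vartheta_{T+1}$ and $w_1$ are $\bar f$-Lipschitz,
$$\bar w_{T+1}\ge\vartheta_{T+1},\qquad\bar w_1(c)\le w_1(c)+2\bar f\,\mathsf E|Y|.$$
Finally, $c/N\le\sqrt{c/K}$ and $N/\sqrt c\le2\sqrt K$. Lemmas 2 and 5 now give our main result.

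**Proposition 3.** *For every network, horizon, and substitutable choice model, the basis (7) with $1\le K_i\le c_i$ satisfies*
$$0\le Z(F)-Z^S\le C\bar f\sum_i\sqrt{\frac{c_i}{K_i}}\,(1+\ln K_i)^{3/2},$$
*where $C$ is an absolute constant.*

For $0<\varepsilon\le1/2$, a common value $K=O(\varepsilon^{-2}\log^3(1/\varepsilon))$ therefore gives an error of at most $\varepsilon\bar f\sum_i\sqrt{c_i}$. A leg with fewer than $K$ seats can keep its full basis, which adds no error in Lemma 2.

### 5.2. Independent Demand Models

Under independent demand, periodicity also reduces the number of constraints. Consider the following program, in which inventory indices on leg $i$ are read modulo $N_i$:
$$\begin{aligned}
Z^W=\min\ &\sum_i\big(b_ic_i+g_{1,i,c_i}\big)\\
\text{s.t. }&g_{t,i,k}-g_{t+1,i,k}\ge\sum_ja_{ij}\lambda_{t,j}\big[\beta_{t,j,i}-b_i-g_{t+1,i,k}+g_{t+1,i,k-1}\big]^+,&&\forall t,i,\ 0\le k<N_i,\\
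&\sum_ia_{ij}\beta_{t,j,i}=f_j,&&\forall t,j,\\
&b_i\ge0,\qquad b_ik+g_{T+1,i,k}\ge0,&&\forall i,\ 0\le k<N_i.
\end{aligned}$$
After the positive parts are linearized, it has $O(T\sum_iN_i(1+\sum_ja_{ij}))$ variables and constraints. This is the size of the reduced program of Vossen and Zhang (2015), with $N_i$ in place of $c_i$.

For any feasible solution, the functions $b_ix+g_{t,i,x}$ satisfy (4) and have nonnegative terminal values for $x\ge0$. Hence $Z^W\ge Z^S$.

For the other direction, we use a known result (Kunnumkal and Talluri 2016a; Vossen and Zhang 2015, Proposition 3 and the proof of Lemma 5). Under independent demand, $Z^S$ is the minimum, over $\beta$ with $\sum_ia_{ij}\beta_{t,j,i}=f_j$, of the sum of the optimal single-leg revenues when leg $i$ receives the fares $\beta_{t,j,i}$.

Taking positive parts of an optimal $\beta$ and scaling down cannot raise these revenues, so we may assume $0\le\beta_{t,j,i}\le\bar f$. Then $H_{t,i}(p)=\sum_ja_{ij}\lambda_{t,j}(\beta_{t,j,i}-p)^+$ vanishes at $p=\bar f$. Consequently $\vartheta_{t,i}(0)=0$, and $\vartheta_{t,i}$ is the usual single-leg value function on $x\ge0$. Applying Lemma 5 to each leg gives a feasible solution of the program above.

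**Proposition 4.** *Under independent demand, for integers $\sqrt{c_i}\le N_i\le c_i$,*
$$0\le Z^W-Z^S\le C\bar f\sum_i\frac{c_i}{N_i}\Big(1+\ln\frac{N_i}{\sqrt{c_i}}\Big)^{3/2}.$$

The averaging in Section 5.1 preserves feasibility in this program. Restricting $g$ to the trigonometric polynomials in (7) therefore gives a compact linear program that attains the guarantee of Proposition 3 under independent demand.

### 5.3. Interpretation

With the basis (7), the flow balance constraints track each leg's mean inventory and $K$ Fourier coefficients of its inventory modulo $N$. Intuitively, the relevant inventory levels form a window of width about $\sqrt c$ that moves toward zero. Fixed breakpoints must be dense along the entire path of this window. The space (7) is closed under translation, so the same few functions serve every position.

## 6. A Lower Bound for Arbitrary Bases

We next show that the error can decay only polynomially in the number of basis functions. Take one leg with large capacity $c$, and let $m=\lfloor c/2\rfloor$ and $n=\lfloor\sqrt c/2\rfloor$. In each of the first $c$ periods, a request with fare 1 arrives with probability $1/2$. There follow $m$ rounds of two periods. Each round has a certain request with fare 0 and then a certain request with fare 1.

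It is optimal to accept every request in the first $c$ periods. With $\tau$ rounds remaining, the value function is $\min\{x,\tau\}$.

Let $F$ be spanned by the constants and $K$ other functions, and put $\gamma=Z(F)-Z^S$. In an optimal ALP solution, let $v^\tau\in F$ be the function used when $\tau$ rounds remain. Define its error by
$$E_\tau(z)=v^\tau(\tau+z)-\min\{\tau+z,\tau\}\ge0.$$
We use only $|z|\le4n$ and $m-5n-1\le\tau\le m$. For large $c$, these inventories lie between $2$ and $c$.

By (1), the expected error cannot increase along optimal decisions. In any round, it is optimal to accept only the second request. It is also optimal to accept both if $z\ge1$, and to reject both if $z\le-1$. Therefore
$$E_{\tau+1}(z)\ge\max\{E_\tau(z),\,E_\tau(z-\operatorname{sgn}z)\}.\tag{8}$$

Let $m+W$ be the inventory after accepting all requests in the first $c$ periods. Then $\gamma\ge\mathsf E\,E_m(W)$. By the central limit theorem, for large $c$ the variable $W$ lies in each of $[n,4n]$ and $[-4n,-n]$ with probability at least $1/8$. Iterating (8) gives
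$$0\le E_\tau(z)\le8\gamma\qquad\text{for }|z|\le n,\ \tau\le m-4n.$$

We next bound the variation of the error. Let $\mathcal A=\{m-5n,\dots,m-4n-1\}$, and set
$$d_\tau=\sum_{|z|\le n}\big[E_{\tau+1}(z)-E_\tau(z)\big].$$
Telescoping gives $\sum_{\tau\in\mathcal A}d_\tau\le24n\gamma$. By (8), the decreases of $E_\tau$ as $z$ moves from $0$ out to $\pm n$ sum to at most $d_\tau$. Its total variation on $[-n,n]$ is thus at most $16\gamma+2d_\tau$. The average of this bound over $\mathcal A$ is at most $64\gamma$. Hence at least $n/2$ values $\tau\in\mathcal A$ satisfy
$$\sum_{x\in\mathcal A}\big|\Delta v^\tau(x)-\mathbf 1\{x\le\tau\}\big|\le128\gamma.$$

Suppose $s=\lfloor(n/2-1)/(K+1)\rfloor\ge1$. Choose $K+2$ such values $\tau_0<\dots<\tau_{K+1}$, at least $s$ apart. Each of the $K+1$ functions $\Delta v^{\tau_l}-\Delta v^{\tau_{l-1}}$ is within $256\gamma$, in $\ell_1(\mathcal A)$, of the indicator of $(\tau_{l-1},\tau_l]$. These intervals are disjoint. A combination with coefficients $\alpha_l$ therefore has norm at least $(s-256\gamma)\sum_l|\alpha_l|$.

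Since $\{\Delta v:v\in F\}$ has dimension at most $K$, some nontrivial combination vanishes. Hence $\gamma\ge s/256$, which gives the following result.

**Proposition 5.** *There is an absolute constant $\kappa>0$ with the following property. For every sufficiently large $c$, there is a single-leg independent demand instance with fares in $\{0,1\}$ on which every space $F$ spanned by the constants and $K$ other functions, $1\le K\le\kappa\sqrt c$, satisfies*
$$Z(F)-Z^S\ge\kappa\sqrt c/K.$$

The bound holds even for a basis designed for this instance, provided the same basis is used in every period.

## 7. Summary and Future Directions

Under substitutable choice, a number of basis functions per leg that depends only on $\varepsilon$ reproduces the separable piecewise linear bound within $\varepsilon\bar f\sum_i\sqrt{c_i}$. For small $\varepsilon$, aggregating inventory levels requires a number proportional to capacity in the worst case.

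Several questions remain. Our upper and lower bounds decay as $K^{-1/2}$, up to logarithms, and as $K^{-1}$; we have not closed this gap. Proposition 1 does not cover breakpoints two seats apart. Proposition 3 is an additive guarantee, so it says little on instances where $Z^A-Z^S$ is already much smaller than $\bar f\sum_i\sqrt{c_i}$. Finally, all our results concern bounds, and the constants are not optimized. The numerical performance of periodic bases and the quality of their policies remain to be studied.

## Appendix

### Proof of Lemma 5

We subtract a linear function from $\vartheta_t$, make the terminal condition periodic, and solve the dynamic program again. If the tilted value function has a narrow peak, its periodic copies barely interact. If it has a wide peak, its maximum changes little over all earlier periods. Write $\omega=N/\sqrt c$, so that $c/N=\sqrt c/\omega\ge1$.

**Step 1: The slope.** Let $b=\Delta\vartheta_1(c+1)+\bar f/N$. If $b\ge\bar f$, use the slope $\bar f$ instead and take $w_t(x)=\bar fx+\sum_{s\ge t}H_s(\bar f)$. This is a supersolution, and concavity gives
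$$w_1(c)=\vartheta_1(0)+\bar fc\le\vartheta_1(c)+\bar fc/N.$$
We may therefore assume $0<b<\bar f$. Define
$$\psi_t(x)=\vartheta_t(x)-bx-\sum_{s\ge t}H_s(b).$$
This is the value function for the rewards $\tilde r_t(\mathbf u)=r_t(\mathbf u)-bQ_t(\mathbf u)-H_t(b)\le0$ and terminal value $\psi_{T+1}$. It is concave and $\bar f$-Lipschitz.

The increments $\Delta\psi_t(x)$ are positive for $x\le0$. They are negative for $x\ge c+1$, because $\Delta\vartheta_t\le\Delta\vartheta_1$. Hence $\psi_t$ attains its maximum $m_t$ at some $z_t\in[0,c]$. Concavity also gives $\Delta\psi_1(x)\ge-\bar f/N$ for $x\le c$, so
$$m_1\le\psi_1(c)+\bar fc/N.\tag{9}$$

**Step 2: A state-independent policy.** In each period, fix an action with $\tilde r_t=0$ and let $q_t$ be its rate. Let $S_t$ be the sum of independent Bernoulli$(q_s)$ variables over $s<t$. Following these actions gives
$$m_1\ge\mathsf E\,\psi_t(x-S_t)\quad\text{for all integers }x,\qquad\text{and}\qquad m_t\ge m_{t+1}-\bar f.\tag{10}$$

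We claim that $\mathsf ES_{T+1}\le3c$. Since $-q_t$ is a subgradient of $H_t$ at $b$, we have $\Gamma_t(p,p')\ge(1-q_t)p+q_tp'$ whenever $p\le p'\le b$. Apply this in (3), after truncating both arguments at $b$. For $e_t(x)=(b-\Delta\vartheta_t(x))^+$, we obtain
$$e_t(x)\le(1-q_t)e_{t+1}(x)+q_te_{t+1}(x-1).$$
Now $e_{T+1}(x)=b\,\mathbf 1\{x\ge1\}$ and $e_1(c+1)=\bar f/N$. Therefore
$$1/c\le1/N\le\mathsf P(S_{T+1}\le c)\le2^c\,\mathsf E\,2^{-S_{T+1}}\le2^c\exp(-\mathsf ES_{T+1}/2).$$
It follows that $\mathsf ES_{T+1}\le2(c\ln2+\ln c)\le3c$.

**Step 3: The periodic solution.** Let $\hat\psi_t$ be the value function for the rewards $\tilde r$ and the terminal value
$$\hat\psi_{T+1}(x)=\max_{n\in\mathbb Z}\psi_{T+1}(x-nN).$$
Each $\hat\psi_t$ has period $N$. The sequence $w_t(x)=\hat\psi_t(x)+bx+\sum_{s\ge t}H_s(b)$ satisfies $w_t=\mathcal L_tw_{t+1}$ and $w_{T+1}\ge\vartheta_{T+1}$. The function $w_{T+1}$ is a maximum of functions with increments in $[0,\bar f]$. By (3), every $w_t$ has increments in this interval.

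Let $\hat m_t=\max_x\hat\psi_t(x)$. Since $\tilde r\le0$, we have $\hat m_1\le\dots\le\hat m_{T+1}=m_{T+1}=0$. By (9), it remains to prove
$$\hat m_1-m_1\le C\bar f\,(c/N)(1+\ln\omega)^{3/2}.\tag{11}$$
Taking $t=T+1$ and $x=\lfloor\mathsf ES_{T+1}\rfloor$ in (10) gives $m_1\ge-\bar f(1+\sqrt{3c})$. This proves (11) when $\omega$ is below any fixed constant, so we assume that $\omega$ exceeds a sufficiently large absolute constant.

Put $D=\lfloor N/2\rfloor$ and $\delta=4\bar f\sqrt c\,\ln\omega$. Call $t\in\{1,\dots,T+1\}$ *peaked* if $\psi_t(z_t\pm D)\le m_t-\delta$ for both signs, and *flat* otherwise.

**Step 4: If $t$ is flat, then $m_t-m_1\le C\bar f(c/N)(\ln\omega)^{3/2}$.** Suppose $\psi_t(z_t+D)>m_t-\delta$; the other sign is symmetric. Concavity and the Lipschitz bound give, for all integers $y$,
$$\psi_t(z_t+y)\ge m_t-(\delta/D)|y|-\bar f\operatorname{dist}(y,[0,D]).$$
Let $d=4\sqrt{c\ln\omega}$, so that $2d+1\le D$ for large $\omega$. Choose the integer $x$ so that $Y=x-S_t-z_t$ has mean in $[d,d+1]$. Then $\mathsf E|Y|\le d+1+\sqrt{3c}$, and $\operatorname{dist}(Y,[0,D])\le(|Y-\mathsf EY|-d)^+$.

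By Step 2, $\mathsf E\,e^{\theta(Y-\mathsf EY)}\le e^{3c\theta^2}$ for $|\theta|\le1$. Take $\theta=\sqrt{(\ln\omega)/c}\le1$ and use $y^+\le e^{\theta y}/\theta$. This gives
$$\mathsf E(|Y-\mathsf EY|-d)^+\le(2/\theta)e^{3c\theta^2-\theta d}\le2c/N.$$
Since $\delta/D\le C\bar f(\ln\omega)/\omega$, the claim follows from (10).

**Step 5: If $t$ is peaked, then $\hat m_t-m_t\le C\bar fc/N$.** By periodicity, it suffices to bound $\hat\psi_t(x)$ for $|x-z_t|\le N/2$. For every integer $n$ we have $|x-nN-z_t|\ge|n|D$, so concavity gives
$$\psi_t(x-nN)\le m_t-|n|\delta.\tag{12}$$

Run an optimal policy for $\hat\psi$ from $X_t=x$. In period $s$, let $Q_s$ be its rate, $\tilde r_s$ its reward, and $\xi_s$ the sale indicator. For each $n$, define the martingale sum
$$Y_n=\sum_{s=t}^T(Q_s-\xi_s)\,\Delta\psi_{s+1}(X_s-nN)\,\mathbf 1\{X_s-nN\ge-N\}.$$

Let $\nu$ attain the maximum that defines $\hat\psi_{T+1}(X_{T+1})$. Since $\psi_{T+1}$ is strictly increasing on $x\le0$, we have $X_{T+1}-\nu N\ge-N$. Inventory never increases, so all indicators in $Y_\nu$ equal one. Summing the Bellman inequalities for $\psi$ along the shifted path gives, on every sample path,
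$$\sum_{s=t}^T\tilde r_s+\psi_{T+1}(X_{T+1}-\nu N)\le\psi_t(x-\nu N)+Y_\nu.$$
Using (12) and $\mathsf EY_0=0$, we obtain
$$\hat\psi_t(x)\le m_t+\mathsf E\max_n\big(Y_n-|n|\delta\big)\le m_t+\sum_{n\ne0}\mathsf E\big(Y_n-Y_0-|n|\delta\big)^+.\tag{13}$$

We bound these tails in terms of the number of sales. If $\xi$ is Bernoulli$(Q)$ and $|a|\le1/2$, then $e^{a-a^2}\le1+a$ implies
$$\mathsf E\exp\big(a(\xi-Q)-a^2\xi\big)\le e^{-aQ}(1+aQ)\le1.$$
The number of sales in periods counted by $Y_n$ is at most $(x-nN+N+1)^+\le(|n|+4)c$. Iterating the last display conditionally therefore gives
$$\mathsf E\,e^{\theta Y_n}\le\exp\big(\theta^2\bar f^2(|n|+4)c\big)\qquad\text{for }|\theta|\le1/(2\bar f).$$

Take $\theta=1/(4\bar f\sqrt c)$, so that $\theta\delta=\ln\omega$. The Cauchy–Schwarz inequality gives $\mathsf E\,e^{\theta(Y_n-Y_0)}\le e^{1+|n|/8}$. The sum in (13) is thus at most
$$4\bar f\sqrt c\sum_{n\ne0}e^{1+|n|/8}\,\omega^{-|n|}\le C\bar f\sqrt c/\omega=C\bar fc/N.$$

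**Step 6: Conclusion.** If no period is flat, Step 5 at $t=1$ proves (11). Otherwise, let $t$ be the last flat period. If $t=T+1$, then $\hat m_1\le m_t$. If $t\le T$, then $t+1$ is peaked, and Step 5 together with (10) gives
$$\hat m_1\le\hat m_{t+1}\le m_t+\bar f+C\bar fc/N.$$
In both cases, (11) follows from Step 4 and $c/N\ge1$. ∎
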